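\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\title{Limits of compact variational families and importance weighting in high-dimensional Bayesian variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
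\maketitle

\begin{abstract}
Factorised variational approximations can misstate the posterior inclusion probabilities of spike-and-slab regression. Two remedies have been proposed: enlarging the variational family, and tightening the objective by importance weighting. We prove that neither remedy scales, alone or in combination, when the number of predictors $p$ is proportional to the sample size and the design is Gaussian. The results cover arbitrary variational families and global maximisers, with the regression coefficients integrated out exactly. Unless the family needs of order $p^2$ bits to describe, or the number of importance samples is exponential in $p$, every variational R\'enyi importance-weighted bound falls short of the log marginal likelihood by an amount of order $p$. The fitted inclusion probabilities are then too small by a constant, on average over predictors and over an interval of prior inclusion odds. For independent predictors, the two remedies gain nothing at leading order over the standard evidence lower bound with a product-Bernoulli family. The proofs show that draws from such approximations carry too little information about the design matrix to behave like posterior draws. They need no convexity or weak-signal condition.
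\end{abstract}

\section{Introduction}\label{sec:intro}

The main output of Bayesian variable selection is a posterior inclusion probability (PIP) for each candidate predictor. Variational inference estimates these probabilities cheaply by maximising a lower bound on the log marginal likelihood over a simple family of distributions. \citet{carbonetto2012} found that a factorised family can give inaccurate PIPs, and there are two ways to respond. One is to model dependence among the inclusion indicators, for example through normalising flows \citep{rezende2015} or mixtures \citep{li2026}. The other, developed by \citet{mai2026}, is to keep the product-Bernoulli family, integrate out the continuous parameters, and maximise the variational R\'enyi importance-weighted (VR-IWAE) bound of \citet{daudel2023}. \citet{mai2026} prove that, for a fixed dataset, the fitted probabilities converge to the exact PIPs as the number $N$ of importance samples grows and the R\'enyi parameter decreases. They prefer this route because flexible families may not scale. Their theorem does not say how $N$ must grow with the number of predictors $p$.

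Known limitations of variational inference concern one route at a time. For the factorised family in linear regression, \citet{mukherjee2022} prove leading-order accuracy under a condition that holds for independent Gaussian predictors when $p=o(n)$. For $p$ proportional to $n$, \citet{qiu2023} derives the asymptotics of the uncollapsed factorised approximation under a convexity assumption, and finds a gap by solving the limiting equations numerically. \citet{celentano2023} show that the Thouless--Anderson--Palmer (TAP) free energy gives consistent marginals in that regime. For richer families, \citet{jain2018} prove a lower bound when the family is closed under products and conditioning, using block-diagonal Ising models chosen against the family. On the side of the objective, \citet{daudel2023} show that weight collapse removes the advantage of VR-IWAE at a given variational distribution with approximately log-normal weights, and \citet{geffner2021} document related behaviour empirically. These results leave room for a well-designed compact family, optimised jointly with an importance-weighted bound, to succeed.

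We therefore ask whether \emph{any} combination of the two remedies gives accurate inference at a moderate cost. We show that none does in the standard high-dimensional benchmark, a Gaussian design with $p$ proportional to $n$. The obstruction is one of information. Posterior dependence among the indicators reflects of order $p^2$ small, accidental correlations between columns of the design matrix. A family with a shorter description cannot store them, and choosing among $N$ draws adds at most $\log N$ nats of information per draw.

We prove three results. First, a gap of order $p$ remains unless the family has complexity of order $p^2$ or $N$ is exponential in $p$. This holds for correlated predictors and for every fixed prior inclusion probability and slab variance. The special case of a factorised family with $N=1$ proves, without convexity, the gap that \citet{qiu2023} observed for the Gaussian spike-and-slab prior. Second, the gap forces a non-vanishing downward bias in the fitted PIPs. Third, for independent predictors, the combined gain over ordinary factorised inference is of smaller order than $p$, with an explicit rate. To our knowledge, these are the first lower bounds in this model that restrict a variational family only through its size.

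Section~\ref{sec:method} gives the setting and the results, and Section~\ref{sec:conclusion} discusses their scope. Auxiliary results and proofs are in the supplementary Sections~\ref{sec:aux} and~\ref{sec:proofs}.

\section{Methodology}\label{sec:method}

\subsection{The collapsed posterior in high-dimensional linear regression}

Let $\gamma\in\{0,1\}^p$ be the inclusion vector, with $|\gamma|=\sum_j\gamma_j$ and $\Gamma=\operatorname{diag}(\gamma)$. The fitted model is $y|\beta\sim N(X\beta,I_n)$, where $\beta_j=0$ if $\gamma_j=0$ and the remaining coefficients are independent $N(0,1)$. The indicators are independent $\operatorname{Bernoulli}(\pi)$, and $\theta=\logit\pi$ denotes the prior log-odds. Integrating out $\beta$ gives, up to a term free of $\gamma$ and of the data,
\begin{equation}\label{eq:model}
\log p(y,\gamma)=H(\gamma):=\theta|\gamma|-\tfrac12\log\det K_\gamma-\tfrac12R(\gamma),
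\end{equation}
where
\[
K_\gamma=I_n+X\Gamma X^\top,\qquad R(\gamma)=y^\top K_\gamma^{-1}y.
\]
We write $P$ for the posterior distribution of $\gamma$. The data satisfy the following conditions.

\begin{assumption}\label{ass}
For a constant $L\geq1$:
\begin{enumerate}
\item[(i)] $L^{-1}\leq p/n\leq L$.
\item[(ii)] The rows of $X$ are independent $N(0,\Sigma/n)$, with $L^{-1}I_p\preceq\Sigma\preceq LI_p$.
\item[(iii)] $y=X\beta^\star+\sigma_\star\xi$, where $\xi\sim N(0,I_n)$ is independent of $X$, $L^{-1}\leq\sigma_\star\leq L$, and $\beta^\star$ is deterministic with $\|\beta^\star\|^2\leq Lp$.
\end{enumerate}
\end{assumption}

Condition (ii) includes autoregressive designs with any fixed correlation in $(-1,1)$, and a general slab variance can be absorbed into $\Sigma$. The columns have norms of order one, so the slab describes effects whose $z$-statistics are of order one. This differs from \citet{mai2026}, who use the same slab with columns of norm about $\sqrt n$. Condition (iii) allows $\beta^\star$ to be a typical draw from the prior, but does not require it.

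\subsection{Importance-weighted bounds and the complexity of a variational family}

For any distribution $q$ on $\{0,1\}^p$, let $w(\gamma)=p(y,\gamma)/q(\gamma)$. The evidence lower bound is $\ELBO(q)=\E_q\log w$. For $N\geq1$ and $\alpha\in[0,1)$, the VR-IWAE bound is
\[
\ell_N^{(\alpha)}(q)=\frac1{1-\alpha}\,\E_{\gamma^1,\ldots,\gamma^N\sim q}\log\left(\frac1N\sum_{i=1}^Nw(\gamma^i)^{1-\alpha}\right).
\]
It equals the ELBO when $N=1$, and the bound of \citet{burda2016} when $\alpha=0$. Let $r_{q,N}$ be the distribution of one draw selected from $\gamma^1,\ldots,\gamma^N$ with probabilities proportional to $w(\gamma^i)$. Its inclusion probabilities are the expected values of the self-normalised importance-sampling estimates of the PIPs, and $r_{q,1}=q$. The next lemma collects known facts \citep{cremer2017,domke2018,daudel2023}.

\begin{lemma}\label{lem:resample}
We have $r_{q,N}\leq Nq$ pointwise, and
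\[
\ELBO(q)\leq\ell_N^{(\alpha)}(q)\leq\ell_N^{(0)}(q)\leq\ELBO(r_{q,N}),
\qquad
\ell_N^{(0)}(q)\leq\ell_N^{(\alpha)}(q)+\frac{\log N}{1-\alpha}.
\]
\end{lemma}

A variational family $\cQ$ is any set of distributions on $\{0,1\}^p$ that is fixed before $(X,y)$ is observed. It may depend on $\Sigma$ and $\beta^\star$. Any function of the data supplied to the approximation, such as $X^\top y$, counts among its parameters. We measure the size of $\cQ$ by the parametric complexity of \citet{shtarkov1987},
\[
m(\cQ)=\log\sum_{\gamma^1,\ldots,\gamma^p\in\{0,1\}^p}\ \sup_{q\in\cQ}\ \prod_{a=1}^pq(\gamma^a).
\]
A finite family has $m(\cQ)\leq\log|\cQ|$. Hence any flow, copula, mixture or autoregressive network described by $d$ double-precision numbers has $m(\cQ)\leq64d\log2$, whatever its architecture. If there are $d$ real parameters, and both their range and the Lipschitz constant of $\log q$ are polynomial in $p$, a covering argument gives $m(\cQ)=O(d\log p)$. The product-Bernoulli family $\cQ_0=\{q_\rho:\rho\in[0,1]^p\}$ has $m(\cQ_0)\leq p\log(p+1)$, because its sufficient statistic takes $(p+1)^p$ values.

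\subsection{Lower bounds on the variational gap and the inclusion probability error}

Our first result concerns the smallest gap attainable within a family,
\[
\operatorname{Gap}(\cQ,N,\alpha)=\log p(y)-\sup_{q\in\cQ}\ell_N^{(\alpha)}(q).
\]
Expectations and probabilities in the theorems are over the data.

\begin{theorem}\label{thm:gap}
Under Assumption~\ref{ass}, for every $\theta\in\mathbb R$ there are positive constants $c$, $C$ and $p_0$, depending only on $L$ and $\theta$, with the following property. If $p\geq p_0$,
\[
m(\cQ)\leq cp^2\qquad\text{and}\qquad N\leq e^{cp},
\]
then, for every $\alpha\in[0,1)$,
\[
\E\operatorname{Gap}(\cQ,N,\alpha)\geq cp,
\qquad
\Pr\{\operatorname{Gap}(\cQ,N,\alpha)\leq cp/2\}\leq C/p.
\]
\end{theorem}

The quadratic and exponential scales are the correct ones. The family of all collapsed posteriors has zero gap and is indexed by the $p(p+3)/2$ distinct entries of $X^\top X$ and $X^\top y$. Alternatively, take the uniform distribution and $N=4^p$. The average weight divided by $p(y)$ then has mean one, variance at most $2^{-p}$, and, for typical data, lower bound $e^{-O(p)}$, so the gap vanishes. Since marginalisation can only increase the objective \citep[Proposition~1]{mai2026}, Theorem~\ref{thm:gap} also applies to uncollapsed approximations whose marginal distribution of $\gamma$ lies in $\cQ$.

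A large gap does not by itself imply inaccurate PIPs, since $\cQ_0$ always contains a distribution with exactly the right marginals. The next result shows that maximising the bound fails to find it.

\begin{theorem}\label{thm:pip}
Under Assumption~\ref{ass}, for every $\theta_2\in\mathbb R$ there are $\theta_1<\theta_2$ and $c>0$, depending only on $L$ and $\theta_2$, with the following property. Let $\cQ\supseteq\cQ_0$ and suppose that, as $p\to\infty$,
\[
m(\cQ)=o(p^2),\qquad\frac{\log N}{1-\alpha}=o(p).
\]
For each $\theta$, let $\wh q_\theta$ maximise $\ell_N^{(\alpha)}$ over $\cQ$, up to a uniform error $o(p)$, and let $\wh\rho_j(\theta)$ be the inclusion probabilities of $r_{\wh q_\theta,N}$. Then
\begin{equation}\label{eq:pip}
\liminf_{p\to\infty}\ \E\int_{\theta_1}^{\theta_2}\frac1p\sum_{j=1}^p\big\{{\Pr}_\theta(\gamma_j=1|y)-\wh\rho_j(\theta)\big\}\,d\theta\ \geq\ c.
\end{equation}
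\end{theorem}

For $N=1$, this concerns the fitted inclusion probabilities of any such family trained with the ELBO. For the product-Bernoulli family, it extends to the fitted probabilities at every admissible $N$ and to non-adaptive post-processing, including Pareto smoothing.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:pip}, let $\cQ=\cQ_0$. Then \eqref{eq:pip} also holds when $\wh\rho(\theta)$ is the vector of fitted Bernoulli probabilities, or any weighted average of $M=e^{o(p)}$ draws from $\wh q_\theta$.
\end{corollary}

Thus the convergence established by \citet{mai2026} cannot set in, across these priors, before $N$ is exponential in $p$. The error also has a sign: on average over the interval, the approximation underestimates the posterior mean model size by a fixed fraction of $p$.

\subsection{Relationship to standard variational inference}

With correlated predictors, a compact family may still capture the dependence caused by $\Sigma$. With independent predictors, there is no improvement at leading order. Define
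\begin{equation}\label{eq:eps}
\eps=\frac{m(\cQ)}{p^2}+\frac{\log N}{p}+p^{-2/3}.
\end{equation}

\begin{theorem}\label{thm:nogain}
Suppose that Assumption~\ref{ass} holds with $\Sigma=\tau^2I_p$. There is a constant $C$, depending only on $L$ and the prior, such that for every $\cQ$, $N$ and $\alpha$,
\begin{equation}\label{eq:nogain}
\E\Big[\sup_{q\in\cQ}\ell_N^{(\alpha)}(q)-\max_{\rho\in[0,1]^p}\ELBO(q_\rho)\Big]_+\leq C\eps^{1/4}p.
\end{equation}
More precisely, let $q\in\cQ$ and a distribution $r\leq Nq$ be functions of the data. Then $r$ has the same inclusion probabilities as a mixture of product-Bernoulli distributions whose average ELBO is at least $\ELBO(r)-\Delta$, where $\Delta\geq0$ and $\E\Delta\leq C\eps^{1/4}p$.

These statements remain true if $\pi$ has a fixed beta prior, and if the noise and slab variances equal an unknown $\sigma^2$ with $p(\sigma^2)\propto1/\sigma^2$.
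\end{theorem}

The last sentence covers the hyperpriors of the fully collapsed formulation. Suppose that $\cQ\supseteq\cQ_0$ and $\eps\to0$. In model \eqref{eq:model}, Theorems~\ref{thm:gap} and~\ref{thm:nogain} show that the two remedies close a vanishing fraction of the gap left by standard variational inference. Moreover, by Lemma~\ref{lem:resample}, the expected reweighted inclusion probabilities of a maximiser are an average of near-maximisers of the ordinary factorised ELBO.

Both proofs use the same device. We split the approximation into components under which the conditional posterior mean of $\beta$ fluctuates in many directions, using the Gaussian localisation of \citet{eldan2020} in the form given by \citet{elalaoui2022}; see \citet{jain2019} for the related method of correlation rounding. We then take about $\sqrt\eps\,p$ draws from one component. Together they carry only $O(\eps p^2)$ nats about $X$. By the inequality of \citet{talagrand1996}, $X$ is therefore close to a matrix that is independent of the draws, and the two matrices act in nearly the same way on the fluctuations. Controlling adaptivity by mutual information follows \citet{russo2016}. Under the true posterior, each indicator responds to its own column of $X$, which is incompatible with this independence.

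\section{Conclusion and future research}\label{sec:conclusion}

When $p$ is proportional to $n$, an accurate importance-weighted approximation needs either as many bits as the design matrix has entries, up to a constant, or exponentially many samples. The result does not apply to samplers that consult the whole design matrix while generating each draw, such as Markov chain Monte Carlo. Nor does it apply to other objectives, such as the TAP free energy, which is not a lower bound. These are the natural places to look for accurate PIPs in this regime.

Several questions remain. The constants in Theorems~\ref{thm:gap} and~\ref{thm:pip} are not explicit. Theorem~\ref{thm:pip} averages over prior log-odds, and we have not proved a bias at each individual value. Our assumptions also exclude very sparse problems with strong signals, where \citet{mai2026} report clear gains from importance weighting. Locating the boundary between the two regimes would indicate when those gains can be expected.

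\clearpage
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{section}{0}
\setcounter{lemma}{0}

\section{Additional material}\label{sec:aux}

\subsection{Notation and standard tools}

Constants $c,C>0$ depend only on $L$ and the prior, and may change between occurrences. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\circ$ for the coordinatewise product, $\Ent$ for entropy and $h$ for the binary entropy function. The vector $\gamma\setminus S$ is $\gamma$ with the coordinates in $S$ set to zero. Data-dependent choices are taken to be measurable. Near-maximisers can be so chosen from a countable dense subset of $\cQ$, since the objective is continuous in $q$. With $\eps$ as in \eqref{eq:eps}, we assume $\eps\leq1$ in this section and put
\[
k=\lceil\sqrt\eps\,p\rceil,\qquad\text{so that}\qquad\max\{p^{2/3},\,1/\eps,\,\log N\}\leq k\leq p.
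\]

We use three Gaussian inequalities \citep{boucheron2013,talagrand1996}. If $Z$ is a standard Gaussian vector, then $\mathbb V f(Z)\leq\E\|\nabla f(Z)\|^2$ for locally Lipschitz $f$ (Poincar\'e). If $f$ is $1$-Lipschitz, then $f(Z)$ is sub-Gaussian with variance proxy one (concentration). Finally, any distribution $\mu$ can be coupled with $N(0,\Lambda)$ so that the expected squared distance is at most $2\|\Lambda\|\KL(\mu\|N(0,\Lambda))$ (Talagrand).

Fix a large constant $C_1$ and let
\[
\Omega=\{\|X\|\leq C_1,\ C_1^{-1}\leq\|y\|/\sqrt p\leq C_1\}.
\]
A matrix $\wt X$ with the same distribution as $X$ will be coupled to the data. By Gaussian tail bounds, any fixed polynomial in $p$, $\|X\|$, $\|\wt X\|$ and $\|y\|$ has expectation $O(e^{-cp})$ on $\Omega^c\cup\{\|\wt X\|>C_1\}$. Deterministic bounds below are stated outside this event, and its contribution is absorbed into the error terms.

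Let $x_j$ be the columns of $X$, and define
\[
G=X^\top X,\quad A_\gamma=X^\top K_\gamma^{-1}X,\quad T_\gamma=(I+\Gamma G)^{-1},\quad g(\gamma)=X^\top K_\gamma^{-1}y.
\]
Then $T_\gamma=I-\Gamma A_\gamma$, $A_\gamma=GT_\gamma$ and $\|A_\gamma\|\leq\|X\|^2$. Matrices built from $\wt X$ carry a tilde. The resolvent identity gives
\begin{equation}\label{eq:resolvent}
A_\gamma-\wt A_\gamma=\wt T_\gamma^\top(G-\wt G)T_\gamma,
\qquad
A_{\gamma'}-A_\gamma=A_{\gamma'}(\Gamma-\Gamma')A_\gamma.
\end{equation}
We also use two ridge regression identities, in which $\beta$ and $u-s$ range over vectors supported on $\gamma$:
\begin{equation}\label{eq:ridge}
R(\gamma)=\min_\beta\{\|y-X\beta\|^2+\|\beta\|^2\},
\qquad
s^\top A_\gamma s=\min_u\{\|Xu\|^2+\|u-s\|^2\}.
\end{equation}
The minimisers are $\wh\beta(\gamma)=\Gamma g(\gamma)$ and $T_\gamma s$. On $\Omega$ we have $\|\wh\beta(\gamma)\|^2\leq R(\gamma)\leq Cp$. Outside $\Omega$, we redefine $\wh\beta$ and all rounded vectors introduced below to be zero. Rounding always means rounding each coordinate to a nearest multiple of $p^{-4}$.

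\subsection{Localisation and decoupling}

\begin{lemma}\label{lem:local}
Let $q\in\cQ$ and $r\leq Nq$ be functions of the data. There is a random distribution $\nu$ with $\E[\nu|X,y]=r$ such that, on $\Omega$, both $|\gamma|$ and $\lfloor R(\gamma)\rfloor$ are constant under $\nu$, and
\[
\E\KL(\nu\|r)\leq Ck,\qquad\E\KL(\nu\|q)\leq Ck,\qquad\E\|\Cov_\nu\wh\beta\|_F^2\leq Cp^2/k.
\]
\end{lemma}

\begin{proof}
Outside $\Omega$ take $\nu=r$. On $\Omega$, draw $\gamma\sim r$ and observe $|\gamma|$, $\lfloor R(\gamma)\rfloor$, and then $Y_i=p^{-1/2}\wh\beta(\gamma)+Z_i$ for $i=1,\ldots,k$, with independent $Z_i\sim N(0,I_p)$. Let $\nu_i$ be the conditional distribution of $\gamma$ after $i$ Gaussian observations, and let $B_i=\Cov_{\nu_i}\wh\beta$. Since $\|B_i\|\leq Cp$, the best linear predictor based on $Y_{i+1}$ reduces the mean squared error by
\[
\tr\{B_i^2(B_i+pI)^{-1}\}\geq c\|B_i\|_F^2/p.
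\]
The conditional mean does at least as well, and $\tr B_0\leq Cp$. Hence $\sum_{i<k}\E\|B_i\|_F^2\leq Cp^2$. Take $\nu=\nu_i$ for an index with $\E\|B_i\|_F^2\leq Cp^2/k$.

The quantity $\E\KL(\nu\|r)$ is the mutual information between $\gamma$ and the observations, given the data. The two discrete observations contribute at most $C\log p$, and each $Y_i$ contributes at most $\E\|\wh\beta\|^2/(2p)\leq C$. Finally, for any distribution $\mu$ determined by the data,
\begin{equation}\label{eq:chain}
\E\KL(\nu\|\mu)=\E\KL(\nu\|r)+\E\KL(r\|\mu).
\end{equation}
Take $\mu=q$ and use $\KL(r\|q)\leq\log N$.
\end{proof}

Call random vectors $u^1,\ldots,u^k$ \emph{spread} if $U=k^{-1}\sum_au^au^{a\top}$ satisfies
\[
\E\|U\|_F^2=\frac1{k^2}\sum_{a,a'}\E\langle u^a,u^{a'}\rangle^2\leq Cp^2/k.
\]
For example, let $\gamma^1,\ldots,\gamma^k$ be independent draws from the distribution $\nu$ of Lemma~\ref{lem:local}, and let $b$ be a function of $(X,y,\nu)$ with $\|b-\E_\nu\wh\beta\|\leq C$. Then
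\begin{equation}\label{eq:spread}
u^a=\wh\beta(\gamma^a)-b,\quad a=1,\ldots,k,\quad\text{are spread.}
\end{equation}
Indeed, the terms with $a=a'$ are at most $Cp^2$, and the others equal $\E\|\E_\nu uu^\top\|_F^2\leq Cp^2/k$.

\begin{lemma}\label{lem:decouple}
Let $\nu$ be a random distribution and $q$ a random member of a family of complexity at most $C\eps p^2$, with $\E\KL(\nu\|q)\leq Ck$. Let $V$ be a random variable with at most $e^{Cp\log p}$ values. Given $(X,y,\nu,q,V)$, draw $\gamma^1,\ldots,\gamma^k$ independently from $\nu$, and put $\mathcal D=(V,\gamma^1,\ldots,\gamma^k)$. On an enlarged probability space there is a matrix $\wt X$, distributed as $X$ and independent of $\mathcal D$, such that $\E\|G-\wt G\|_F^2\leq C\eps p$ and, for any spread vectors,
\begin{equation}\label{eq:decouple}
\frac1k\sum_{a=1}^k\E\Big[|u^{a\top}(G-\wt G)u^a|+\|(G-\wt G)u^a\|^2\Big]\leq C\eps^{1/4}p.
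\end{equation}
\end{lemma}

\begin{proof}
The sum defining the complexity cannot increase when $p$ draws are replaced by $k\leq p$ draws, as one sees by moving the supremum outside the extra sums. Normalising its summands gives a fixed distribution $\mu$ on $k$-tuples with $\mu\geq e^{-C\eps p^2}q^{\otimes k}$ for every $q$ in the family. Mutual information is at most the expected divergence of the conditional distribution from any fixed reference. Using the product of $\mu$ and the uniform distribution on the values of $V$,
\[
I(X;\mathcal D)\leq I(X,y,\nu,q,V;\mathcal D)\leq Cp\log p+C\eps p^2+k\,\E\KL(\nu\|q)\leq C\eps p^2.
\]
For each value of $\mathcal D$, use Talagrand's inequality to couple the conditional distribution of $X$ with its unconditional distribution, whose covariance has norm at most $L/n$. The resulting $\wt X$ is independent of $\mathcal D$, and
\[
\E\|X-\wt X\|_F^2\leq(2L/n)I(X;\mathcal D)\leq C\eps p.
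\]
Let $B=|G-\wt G|+(G-\wt G)^2$, using the matrix absolute value. The bounds on $\|X\|$ and $\|\wt X\|$ give $\E\|G-\wt G\|_F^2\leq\E\|B\|_F^2\leq C\eps p$. The left-hand side of \eqref{eq:decouple} is at most
\[
\E\tr(BU)\leq(C\eps p)^{1/2}(Cp^2/k)^{1/2}\leq C\eps^{1/4}p.\qedhere
\]
\end{proof}

\subsection{The gain from a partial Gibbs update}

Let $P_j(\gamma)=P(\gamma_j=1|\gamma_{-j})$ and $d_j=1-2\gamma_j$. The rank-one update formulae give
\begin{equation}\label{eq:conditional}
\logit P_j(\gamma)=\theta-\frac{d_j}2\log\{1+d_j(A_\gamma)_{jj}\}+\frac{g_j(\gamma)^2}{2\{1+d_j(A_\gamma)_{jj}\}},
\end{equation}
where $1+d_j(A_\gamma)_{jj}$ lies between $(1+\|X\|^2)^{-1}$ and $1+\|X\|^2$. The derivative of the logistic function decays exponentially. Hence, for each value of $\gamma_j$, $P_j(\gamma)$ is a $C$-Lipschitz function of $g_j(\gamma)$ and $(A_\gamma)_{jj}$.

\begin{lemma}\label{lem:gibbs}
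Let $S$ contain each coordinate independently with probability $t\in(0,1)$. On $\Omega$, every distribution $\nu$ satisfies
\[
\KL(\nu\|P)\geq t\sum_{j=1}^p\E_\nu[-\log P(\gamma_j|\gamma_{-j})]-\E_S\Ent_\nu(\gamma_S|\gamma_{-S})-Ct^{3/2}p.
\]
\end{lemma}

\begin{proof}
Draw $\gamma\sim\nu$. Obtain $\gamma'$ by redrawing each $\gamma_j$, $j\in S$, independently from $\operatorname{Bernoulli}(P_j(\gamma))$. Given $\gamma$, the set $F$ of changed coordinates contains each $j$ independently, with some probability $t_j\leq t$.

Write $A=A_\gamma$, $g=g(\gamma)$ and $D=\operatorname{diag}(d_j:j\in F)$. Split $D+A_{FF}=\Lambda+O$ into its diagonal and off-diagonal parts. Since $K_{\gamma'}=K_\gamma+X_FDX_F^\top$, the Woodbury identity gives
\[
R(\gamma')-R(\gamma)=-g_F^\top(\Lambda+O)^{-1}g_F,\qquad
\frac{\det K_{\gamma'}}{\det K_\gamma}=|\det(\Lambda+O)|,
\]
and $(\Lambda+O)^{-1}=D-D(A_{\gamma'})_{FF}D$. The last matrix has norm at most $C$, and applying this to single coordinates gives $\|\Lambda^{-1}\|\leq C$. Setting $O=0$ in these formulae gives the sum of the changes in $H$ caused by the individual flips. We bound the effect of $O$.

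Put $v_j=g_j/(d_j+A_{jj})$, so that $\|g\|^2+\|v\|^2\leq Cp$. The effect on $R$ is at most $C\|g_F\|\|Ov_F\|$. Given $\gamma$, we have $\E\|g_F\|^2\leq Ctp$ and
\[
\E\|Ov_F\|^2\leq t\sum_i\Big\{\Big(\sum_{j\ne i}A_{ij}t_jv_j\Big)^2+t\sum_{j\ne i}A_{ij}^2v_j^2\Big\}\leq Ct^2p.
\]
The expected effect on $R$ is therefore at most $Ct^{3/2}p$. For the determinant, $B=\Lambda^{-1}O$ has trace zero, so
\[
\log|\det(I+B)|\leq\tfrac12\tr\{(I+B)^\top(I+B)-I\}=\tfrac12\|B\|_F^2,
\]
and $\E\|B\|_F^2\leq Ct^2\|A\|_F^2\leq Ct^2p$. Consequently,
\[
\E H(\gamma')\geq\E_\nu H+t\sum_j\E_\nu[(P_j-\gamma_j)\logit P_j]-Ct^{3/2}p.
\]
For each $S$, since conditioning reduces entropy,
\[
\Ent(\gamma')\geq\Ent(\nu)-\Ent_\nu(\gamma_S|\gamma_{-S})+\sum_{j\in S}\E_\nu h(P_j).
\]
Now $(P_j-\gamma_j)\logit P_j+h(P_j)=-\log P(\gamma_j|\gamma_{-j})$. The distribution of $\gamma'$ given $S$ has ELBO at most $\log p(y)$. Averaging over $S$ proves the claim.
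\end{proof}

\subsection{Moments for independent predictors}

\begin{lemma}\label{lem:moments}
Let $\Sigma=\tau^2I_p$ and define $\bar\chi_{|\gamma|}=(\tau^2/n)\E\tr K_\gamma^{-1}\in[0,\tau^2]$. Then $|\bar\chi_{i+1}-\bar\chi_i|\leq C/p$. Uniformly over deterministic $\gamma,\gamma',s,s'$:
\begin{enumerate}
\item[(i)] $\E A_\gamma$ is diagonal, with entries $\bar\chi_{|\gamma|}/(1+\gamma_j\bar\chi_{|\gamma|})+O(p^{-1/2})$.
\item[(ii)] $\E T_\gamma^\top T_{\gamma'}$ is diagonal, with entries $\omega/\{(1+\gamma_j\bar\chi_{|\gamma|})(1+\gamma_j'\bar\chi_{|\gamma'|})\}+O(p^{-1/2})$, where $|\omega|\leq C$ and $\omega$ does not depend on $j$.
\item[(iii)] $\mathbb V\langle T_\gamma s,T_{\gamma'}s'\rangle\leq C\|s\|^2\|s'\|^2/p$.
\item[(iv)] $\E\log\det K_\gamma$ is a $C$-Lipschitz function of $|\gamma|$, and\\ $\E\max_\gamma|\log\det K_\gamma-\E\log\det K_\gamma|\leq C\sqrt p$.
\end{enumerate}
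\end{lemma}

\begin{proof}
Adding, removing or replacing a column changes $\tr K_\gamma^{-1}$ by at most one. This bounds the increments of $\bar\chi$ and, by the Efron--Stein inequality, gives $\mathbb V\tr K_\gamma^{-1}\leq p$. Given the other columns, $\chi_j=x_j^\top K_{\gamma\setminus j}^{-1}x_j$ has mean $(\tau^2/n)\tr K_{\gamma\setminus j}^{-1}$ and variance at most $2\tau^4/n$. Thus $\E(\chi_j-\bar\chi_{|\gamma|})^2\leq C/p$.

Changing the sign of a column shows that both expectations in (i) and (ii) are diagonal. Part (i) follows from $(A_\gamma)_{jj}=\chi_j/(1+\gamma_j\chi_j)$. Define $\chi_j'$ in the same way from $\gamma'$. The $j$th column of $T_\gamma$, multiplied by $1+\gamma_j\chi_j$, has entry one in position $j$ and entry $-\gamma_ix_i^\top K_{\gamma\setminus j}^{-1}x_j$ in position $i\ne j$. Hence
\[
(T_\gamma^\top T_{\gamma'})_{jj}=\frac{1+x_j^\top W_jx_j}{(1+\gamma_j\chi_j)(1+\gamma_j'\chi_j')},
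\qquad
W_j=K_{\gamma\setminus j}^{-1}\Big(\sum_{i\ne j}\gamma_i\gamma_i'x_ix_i^\top\Big)K_{\gamma'\setminus j}^{-1}.
\]
Since $\|K_\gamma^{-1}X\Gamma\|\leq1/2$, both $W_j$ and $W=K_\gamma^{-1}X\Gamma\Gamma'X^\top K_{\gamma'}^{-1}$ have norm at most $1/4$. Their difference has rank at most three, and $W_j$ is independent of $x_j$. The numerator therefore has bounded second moment and mean $\omega+O(1/p)$, where $\omega=1+(\tau^2/n)\E\tr W$. The Cauchy--Schwarz inequality gives (ii).

The gradient in $X$ of the inner product in (iii) has Frobenius norm at most $\|s\|\|s'\|$ times a polynomial in $\|X\|$, so the Poincar\'e inequality applies. For (iv), adding coordinate $j$ changes the mean by $\E\log(1+\chi_j)\leq\tau^2$. The gradient of $\log\det K_\gamma$ is $2K_\gamma^{-1}X\Gamma$, with Frobenius norm at most $\sqrt p$. Each of the $2^p$ variables is thus sub-Gaussian with variance proxy $\tau^2p/n$, which bounds the expected maximum.
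\end{proof}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
A configuration can be selected only if it is drawn, so $r_{q,N}\leq Nq$. Let $\bar w$ be the average weight and $\gamma^*$ the selected draw. If $q(\gamma)>0$, then $\E[\bar w1\{\gamma^*=\gamma\}]=p(y,\gamma)$. Hence $\E[\bar w|\gamma^*]=p(y,\gamma^*)/r_{q,N}(\gamma^*)$, and Jensen's inequality gives $\ell_N^{(0)}(q)\leq\ELBO(r_{q,N})$. The other inequalities hold because the power mean of order $1-\alpha$ lies between the geometric and arithmetic means, and is at least $N^{-1/(1-\alpha)}$ times the largest weight.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We argue by contradiction. Step~1 replaces the Gibbs conditional probabilities by surrogates computed from an independent design. Step~2 shows that, if the gap is small, no stable rule predicts the indicators better than these surrogates. Steps~3 and~4 apply this to two particular rules and deduce that $X^\top y$ has a very special form. Step~5 shows that the noise in $y$ excludes that form, and Step~6 proves concentration.

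If the bound on the expectation fails for every $c$ and $p_0$, there is a sequence of instances with $p\to\infty$, $\eps\to0$ and expected gap $o(p)$. By Lemma~\ref{lem:resample}, there are data-dependent $q\in\cQ$ and $r\leq Nq$ with $\E\KL(r\|P)=o(p)$. Take $\nu$ from Lemma~\ref{lem:local}. By \eqref{eq:chain},
\begin{equation}\label{eq:small}
\E\KL(\nu\|P)=o(p).
\end{equation}

\medskip\noindent\textbf{Step 1: Surrogate conditional probabilities.}
Let $b$ be the rounding of $\E_\nu\wh\beta$ and $\lambda$ the rounding of $X^\top(y-Xb)$. Both have norm at most $C\sqrt p$. Put $V=(b,\lambda)$ and $s(\gamma)=\gamma\circ\lambda-b$. If $\lambda$ were not rounded, we would have $K_\gamma(y-Xb)=y+Xs(\gamma)$. Thus, up to vectors of norm $O(p^{-3})$,
\begin{equation}\label{eq:field}
g(\gamma)=\lambda-A_\gamma s(\gamma),\qquad\wh\beta(\gamma)-b=T_\gamma s(\gamma).
\end{equation}
Apply Lemma~\ref{lem:decouple} with this $V$. Define $\wt g(\gamma)=\lambda-\wt A_\gamma s(\gamma)$, and define $\wt P_j(\gamma)$ by \eqref{eq:conditional} with $\wt g$ and $\wt A_\gamma$ in place of $g$ and $A_\gamma$. For either value of $\gamma_j$, the Sherman--Morrison formula gives
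\begin{equation}\label{eq:cavity}
\logit\wt P_j(\gamma)=\theta-\tfrac12\log(1+\chi_j)+\frac{\eta_j^2}{2(1+\chi_j)},
\end{equation}
where now
\begin{gather*}
\chi_j=\wt x_j^\top\wt K_{\gamma\setminus j}^{-1}\wt x_j,\qquad
v_j=\wt K_{\gamma\setminus j}^{-1}\sum_{i\ne j}s_i(\gamma)\wt x_i,\\
\eta_j=(1+\gamma_j\chi_j)\wt g_j(\gamma)=\lambda_j+\chi_jb_j-\wt x_j^\top v_j.
\end{gather*}
In particular, $\wt P_j(\gamma)$ does not depend on $\gamma_j$.

From now on, let $\gamma$ be a uniformly chosen one of the $k$ draws and let $J$ be a uniformly chosen coordinate, both choices being independent of everything else. Then $\gamma\sim\nu$ given $(X,y,\nu)$, and $\wt X$ is independent of $(V,\gamma,J)$. By \eqref{eq:resolvent} and \eqref{eq:field},
\[
\|\wt g(\gamma)-g(\gamma)\|\leq C\|(G-\wt G)(\wh\beta(\gamma)-b)\|+C,\qquad
\|A_\gamma-\wt A_\gamma\|_F\leq C\|G-\wt G\|_F.
\]
By \eqref{eq:spread} and Lemma~\ref{lem:decouple}, both quantities have mean square $o(p)$. The Lipschitz property of \eqref{eq:conditional} yields
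\begin{equation}\label{eq:close}
\E|P_J(\gamma)-\wt P_J(\gamma)|\to0.
\end{equation}
Moreover, $\chi_j\leq\|\wt X\|^2$, and $b$, $s(\gamma)$ and $\eta$ have norms at most $C\sqrt p$. Therefore $\chi_J$, $b_J$, $s_J(\gamma)$, $\eta_J$ and $\logit\wt P_J(\gamma)$ are bounded in probability.

\medskip\noindent\textbf{Step 2: Comparison with stable prediction rules.}
A \emph{stable rule} is a collection of functions $\phi_j(\gamma)\in[0,1]$, where $\phi_j$ depends only on $V$ and $\gamma_{-j}$, such that for every $t\in(0,1)$,
\[
\frac1p\sum_j\E_S|\phi_j(\gamma\setminus S)-\phi_j(\gamma)|\leq C\sqrt t+o(1),
\]
uniformly in $V$ and $\gamma$. Here $S$ is as in Lemma~\ref{lem:gibbs}. Let $\bar P_j(\gamma)$ be the expectation of $\wt P_j(\gamma)$ over $\wt X$ alone. This rule is stable. Indeed, for $\gamma'=\gamma\setminus S$, \eqref{eq:resolvent} gives
\[
\wt g(\gamma')-\wt g(\gamma)=\wt A_{\gamma'}(\Gamma-\Gamma')\wt g(\gamma),\qquad
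\|\wt A_{\gamma'}-\wt A_\gamma\|_F^2\leq C|S|.
\]
Both differences have expected squared norm at most $Ctp$. Apply the Lipschitz property for $j\notin S$ and the trivial bound for $j\in S$.

For $0<\kappa\leq1/4$, $x\in\{0,1\}$ and $\phi\in[0,1]$, define the clipped logarithmic loss
\[
l_\kappa(x,\phi)=-\log\{\kappa+(1-2\kappa)(1-|x-\phi|)\}.
\]
As a function of $\phi$, it is bounded and $\kappa^{-1}$-Lipschitz, with second derivative at least $1/4$. It also satisfies $-\log P(\gamma_j|\gamma_{-j})\geq l_\kappa(\gamma_j,P_j(\gamma))-4\kappa$.

A conditional entropy is at most the expected logarithmic loss of any predictor. Since $\phi_j(\gamma\setminus S)$ is a function of $\gamma_{-S}$ and does not depend on whether $j\in S$, a stable rule satisfies
\begin{align*}
\E_S\Ent_\nu(\gamma_S|\gamma_{-S})&\leq t\sum_j\E_S\E_\nu l_\kappa(\gamma_j,\phi_j(\gamma\setminus S))\\
&\leq t\sum_j\E_\nu l_\kappa(\gamma_j,\phi_j(\gamma))+tp\,\frac{C\sqrt t+o(1)}\kappa.
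\end{align*}
Insert this into Lemma~\ref{lem:gibbs}, take expectations and divide by $tp$. Let $p\to\infty$, using \eqref{eq:small} and \eqref{eq:close}, and then let $t\to0$. For every stable rule and every $\kappa$, we obtain
\begin{equation}\label{eq:compare}
\limsup_{p\to\infty}\E\big[l_\kappa(\gamma_J,\wt P_J)-l_\kappa(\gamma_J,\phi_J)\big]\leq4\kappa.
\end{equation}

\medskip\noindent\textbf{Step 3: The vector $s(\gamma)$ is small.}
Take $\phi=\bar P$. Since $\wt X$ is independent of $(V,\gamma,J)$, strong convexity shows that the expectation in \eqref{eq:compare} is at least $\E(\wt P_J-\bar P_J)^2/8$. As $\kappa$ is arbitrary, $\wt P_J-\bar P_J\to0$ in probability. The same is true of the difference of their logits, because $\logit\wt P_J$ is bounded in probability.

Let $\mathcal G$ be generated by $(V,\gamma,J)$ and the columns $\wt x_i$, $i\ne J$. Given $\mathcal G$, the column $\wt x_J$ is $N(\bar x,\varsigma^2I_n/n)$, where $\varsigma^2=1/(\Sigma^{-1})_{JJ}\in[L^{-1},L]$ and $\E\|\bar x\|^2\leq L$. Hence
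\[
\mathbb V(\chi_J|\mathcal G)\leq C(1+\|\bar x\|^2)/n,
\]
so $\chi_J-\E[\chi_J|\mathcal G]\to0$ in probability. Solving \eqref{eq:cavity} for $|\eta_J|$ now gives $\mathcal G$-measurable variables $a_1,a_2$ such that
\[
|a_1-\wt x_J^\top v_J|-a_2\to0\quad\text{in probability}.
\]
However, given $\mathcal G$, the variable $\wt x_J^\top v_J$ is Gaussian with variance $\varsigma^2\|v_J\|^2/n$. Its conditional probability of lying within $\delta$ of $a_1\pm a_2$ is at most $C\delta\sqrt n/\|v_J\|$. Therefore $\|v_J\|^2/p\to0$ in probability.

We have $\|\sum_{i\ne J}s_i\wt x_i\|\leq(1+\|\wt X\|^2)\|v_J\|$. Given $(V,\gamma,J)$, the squared norm on the left is $n^{-1}$ times a chi-squared variable with $n$ degrees of freedom, multiplied by a factor of at least $(\|s\|^2-s_J^2)/L$. It follows that $\|s(\gamma)\|^2/p\to0$ in probability, and hence
\begin{equation}\label{eq:szero}
s_J(\gamma)=\gamma_J\lambda_J-b_J\to0\quad\text{in probability}.
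\end{equation}

\medskip\noindent\textbf{Step 4: Most coordinates of $\lambda$ and $b$ are small.}
Fix $\delta>0$. Set $\phi_j=\bar P_j$ if $|\lambda_j|<\delta$, and $\phi_j=1\{|b_j|\geq\delta/2\}$ otherwise. This rule is stable. By Jensen's inequality, the event $\{|\lambda_J|<\delta\}$ makes a nonnegative contribution to \eqref{eq:compare}. On its complement, $\phi_J=\gamma_J$ whenever $|s_J(\gamma)|<\delta/2$, and then the loss of $\phi_J$ is $-\log(1-\kappa)\leq2\kappa$. Since $l_\kappa(x,\phi)\geq\frac12\min(\phi,1-\phi)$, \eqref{eq:compare} and \eqref{eq:szero} give
\[
\limsup_{p\to\infty}\E\big[1\{|\lambda_J|\geq\delta\}\min(\wt P_J,1-\wt P_J)\big]\leq12\kappa.
\]
Let $\kappa\to0$ and recall that $\logit\wt P_J$ is bounded in probability. This gives $\lambda_J\to0$ in probability, and \eqref{eq:szero} gives $b_J\to0$ in probability.

\medskip\noindent\textbf{Step 5: Contradiction.}
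For a set $F$ of coordinates, let $\mathcal V_F$ be the span of $e_j$ and $Ge_j$, $j\in F$, where $e_j$ are the coordinate vectors. Up to rounding, $X^\top y=\lambda+Gb$. Take $F=\{j:|\lambda_j|+|b_j|\geq\delta\}$. By Step~4, for every $\delta>0$, with probability tending to one,
\begin{equation}\label{eq:sparse}
\min_{|F|\leq\delta p}\operatorname{dist}(X^\top y,\mathcal V_F)\leq C\delta\sqrt p.
\end{equation}
Now condition on a design with $\|X\|\leq C_1$ and $\tr G\geq p/(2L)$, which also holds with probability tending to one. For fixed $F$, the distance in \eqref{eq:sparse} is a $C$-Lipschitz function of the noise $\xi$. For small $\delta$, its mean square is at least
\[
\sigma_\star^2(\tr G-2\delta p\|G\|)\geq cp.
\]
By Gaussian concentration, it exceeds $c'\sqrt p$ except with probability $e^{-c'p}$, where $c'>0$ does not depend on $\delta$. There are at most $e^{h(\delta)p}$ sets $F$. For sufficiently small $\delta$, a union bound contradicts \eqref{eq:sparse}. This proves the bound on the expectation.

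\medskip\noindent\textbf{Step 6: Concentration.}
Changing $H$ by at most $\delta$ uniformly in $\gamma$ changes the gap by at most $2\delta$. Regarding $y$ as a function of $(X,\xi)$,
\[
\nabla_XH(\gamma)=-K_\gamma^{-1}X\Gamma+K_\gamma^{-1}y\,(\Gamma g(\gamma)-\beta^\star)^\top,
\qquad
\nabla_\xi H(\gamma)=-\sigma_\star K_\gamma^{-1}y.
\]
Their norms are at most $\sqrt p+\|y\|(\|y\|+\|\beta^\star\|)$ and $L\|y\|$. The covariance of $X$ has norm at most $L/n$, so the Poincar\'e inequality bounds the variance of the gap by $Cp$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pip} and Corollary~\ref{cor}]
We express the integrated error in model size through the change in the gap. Use $e^{H(\gamma)}$ in place of $p(y,\gamma)$, which changes neither the gap nor the maximisers. Define
\[
F(\theta)=\log\sum_\gamma e^{H(\gamma)},\qquad W(\theta)=\sup_{q\in\cQ}\ell_N^{(0)}(q).
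\]
Then $F'(\theta)=\sum_j\Pr_\theta(\gamma_j=1|y)$. For fixed $q$, the bound $\ell_N^{(0)}(q)$ is convex in $\theta$, with derivative $\E_{r_{q,N}}|\gamma|\in[0,p]$. Hence $W$ is nondecreasing and $p$-Lipschitz. Lemma~\ref{lem:resample} gives $\ell_N^{(0)}(\wh q_\theta)\geq W(\theta)-o(p)$, so convexity implies
\[
W(\theta+\delta)\geq W(\theta)+\delta\sum_j\wh\rho_j(\theta)-o(p),\qquad\delta>0.
\]
Integrating over a fixed interval yields
\[
\int_{\theta_1}^{\theta_2}\sum_j\wh\rho_j(\theta)\,d\theta\leq W(\theta_2)-W(\theta_1)+\delta p+o(p)/\delta.
\]
Letting $\delta\to0$ slowly, we obtain
\begin{equation}\label{eq:area}
\int_{\theta_1}^{\theta_2}\sum_j\{{\Pr}_\theta(\gamma_j=1|y)-\wh\rho_j(\theta)\}\,d\theta\geq(F-W)(\theta_2)-(F-W)(\theta_1)-o(p).
\end{equation}
By Theorem~\ref{thm:gap}, $\E(F-W)(\theta_2)\geq cp$ for large $p$. Since $\cQ$ contains all point masses,
\[
F-W\leq-\log\max_\gamma P(\gamma)\leq\Ent(P)\leq p\,h(\E_P|\gamma|/p).
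\]
Also, $-\|y\|^2/2=H(0)\leq F=\E_PH+\Ent(P)\leq\theta\,\E_P|\gamma|+p\log2$. For sufficiently negative $\theta_1$, Jensen's inequality therefore gives $\E(F-W)(\theta_1)\leq p\,h(C/|\theta_1|)$, where $C$ depends only on $L$. Choose $\theta_1$ so that this is at most $cp/2$. Taking expectations in \eqref{eq:area} proves the theorem.

For the corollary, the expectation of a weighted average of $M$ draws from $q_\rho$ is the mean of a distribution $r\leq Mq_\rho$. Subadditivity of entropy and Pinsker's inequality give
\[
2\|\E_r\gamma-\rho\|^2\leq\KL(r\|q_\rho)\leq\log M.
\]
The expected model sizes under $r$ and $q_\rho$ thus differ by at most $\sqrt{p\log M}=o(p)$. The same argument applies to $r_{q_\rho,N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogain}]
By Lemma~\ref{lem:resample}, it suffices to prove the statement about $r$. If $\eps>1$, or outside $\Omega$, decompose $r$ into point masses, which gives $\Delta\leq p\log2$. Otherwise take $\nu$ from Lemma~\ref{lem:local} and put $\mu=\E_\nu\gamma$. The mixture of the product distributions $q_\mu$ has the same inclusion probabilities as $r$. We first reduce the comparison of $\nu$ with $q_\mu$ to the quadratic form $R$. We then bound $\E_\nu R$ from below and $\E_{q_\mu}R$ from above by the same quantity.

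\medskip\noindent\textbf{Step 1: Reduction to the quadratic form.}
Given the data, $\ELBO(r)$ is the average of $\ELBO(\nu)+\KL(\nu\|r)$, and $\E\KL(\nu\|r)\leq Ck\leq C\eps^{1/4}p$. It remains to bound $\E[1_\Omega\{\ELBO(\nu)-\ELBO(q_\mu)\}_+]$. Under each of the priors, up to a constant,
\[
\log p(y,\gamma)=\log p(\gamma)-\tfrac12\log\det K_\gamma-\psi(R(\gamma)),
\]
where $\psi(x)=x/2$ or $\psi(x)=(n/2)\log x$, and $\log p(\gamma)$ is a $(C\log p)$-Lipschitz function of $|\gamma|$.

We have $\Ent(\nu)\leq\Ent(q_\mu)$. The model size equals $|\mu|=\sum_j\mu_j$ under $\nu$, and has that mean and variance at most $p$ under $q_\mu$. By Lemma~\ref{lem:moments}(iv), the prior and determinant terms contribute $O(\sqrt p\log p)$. On $\Omega$ we have $R\geq\|y\|^2/(1+\|X\|^2)\geq cp$, so $\psi$ is increasing, concave and $C$-Lipschitz on the relevant range. Since $\lfloor R\rfloor$ is constant under $\nu$, Jensen's inequality gives
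\[
\E_{q_\mu}\psi(R)-\E_\nu\psi(R)\leq C(\E_{q_\mu}R-\E_\nu R)_++C.
\]
Let $\iota$ be the indicator of $\Omega\cap\{\E_{q_\mu}R>\E_\nu R\}$. As $\eps^{1/4}p\geq p^{5/6}$, it is enough to show that
\begin{equation}\label{eq:target}
\E[\iota(\E_{q_\mu}R-\E_\nu R)]\leq C\eps^{1/4}p.
\end{equation}

\medskip\noindent\textbf{Step 2: A common affine approximation.}
Let $f_j^0=\E_\nu[\wh\beta_j|\gamma_j=1]$, or zero if $\mu_j=0$. Since $\wh\beta_j=0$ when $\gamma_j=0$, we have $\mu_jf_j^0=\E_\nu\wh\beta_j$, and
\begin{equation}\label{eq:f}
|f_j^0|\leq C\sqrt p,\qquad\sum_j\mu_j(f_j^0)^2\leq Cp,\qquad\mu_j(1-\mu_j)(f_j^0)^2\leq\mathbb V_\nu\wh\beta_j.
\end{equation}
Let $\rho$ and $f$ be the roundings of $\mu$ and $f^0$. Set $V=(\rho,f,|\mu|,\iota)$ on $\Omega$, and $V=0$ otherwise. With $\chi=\bar\chi_{|\mu|}$, define the following functions of $V$ and $\gamma$:
\begin{gather*}
b=\rho\circ f,\qquad\lambda=f\circ\{1+\chi(1-\rho)\},\qquad z=f\circ(\gamma-\rho),\\
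s=\gamma\circ\lambda-b=(1+\chi\gamma)\circ z.
\end{gather*}
Then $\|b-\E_\nu\wh\beta\|+\|\E_{q_\mu}z\|\leq Cp^{-3}$ and $\|\lambda\|\leq Cp$. By \eqref{eq:f}, $\|s\|^2$ and $\|\gamma\circ\lambda\|^2$ have means at most $Cp$ under both $\nu$ and $q_\mu$.

For $\beta$ supported on $\gamma$, put $u=\beta-b$, so that $u-s$ is supported on $\gamma$. Expanding the squares gives
\begin{multline}\label{eq:expand}
\|y-X\beta\|^2+\|\beta\|^2=\Phi_1(\gamma)+2\langle\lambda-X^\top(y-Xb),u\rangle\\
+\big\{\|\wt Xu\|^2+\|u-s\|^2\big\}+u^\top(G-\wt G)u
\end{multline}
for any matrix $\wt X$, where $\Phi_1(\gamma)=\|y-Xb\|^2+2\langle\lambda,b\rangle-\sum_j\gamma_j\lambda_j^2$. Define also
\[
\Phi_2(\gamma)=\sum_j\frac{\chi s_j^2}{1+\chi\gamma_j},\qquad\Phi=\Phi_1+\Phi_2.
\]
The function $\Phi$ is a sum of functions of single indicators, so $\E_\nu\Phi=\E_{q_\mu}\Phi$.

\medskip\noindent\textbf{Step 3: Lower bound under $\nu$.}
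Apply Lemma~\ref{lem:decouple} to draws from $\nu$. Use \eqref{eq:expand} with $\beta=\wh\beta(\gamma^a)$, multiply by $\iota$, average over $a$ and take expectations. The linear term contributes $O(1)$, because $\|\E_\nu u\|\leq Cp^{-3}$. By \eqref{eq:ridge}, the term in braces is at least $s^\top\wt A_\gamma s$. The matrix $\wt X$ is independent of $(V,\gamma^a)$, which determines $\iota$ and $s$. Lemma~\ref{lem:moments}(i) therefore replaces this quantity by $\Phi_2(\gamma^a)$, with expected error $O(\sqrt p)$. The last term is controlled by \eqref{eq:spread} and \eqref{eq:decouple}. Thus
\begin{equation}\label{eq:lower}
\E[\iota\,\E_\nu R]\geq\E[\iota\,\E_\nu\Phi]-C\eps^{1/4}p.
\end{equation}

\medskip\noindent\textbf{Step 4: Upper bound under $q_\mu$.}
Apply Lemma~\ref{lem:decouple} afresh to draws from $q_\mu$, with the family $\cQ_0$ and the same $V$. Write $s^a$ and $z^a$ for the values of $s$ and $z$ at $\gamma^a$, and put $u^a=\wt T_{\gamma^a}s^a$. The vector $b+u^a$ is supported on $\gamma^a$. By \eqref{eq:ridge} and \eqref{eq:expand},
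\begin{multline}\label{eq:plug}
R(\gamma^a)\leq\Phi_1(\gamma^a)+s^{a\top}\wt A_{\gamma^a}s^a+2\langle\lambda,u^a\rangle\\
-2\langle X^\top(y-Xb),u^a\rangle+u^{a\top}(G-\wt G)u^a.
\end{multline}

Under $q_\mu$, both $\|s\|^2$ and $\|\gamma\circ\lambda\|^2$ are sums of independent nonnegative terms, each at most $Cp$, with total mean at most $Cp$. Their second moments are therefore at most $Cp^2$. The variable $\zeta_a=p^{-1/2}+\big||\gamma^a|-|\mu|\big|/p$ has fourth moment at most $C/p^2$. Lemma~\ref{lem:moments}(i) and $\wt T_\gamma=I-\Gamma\wt A_\gamma$ give
\begin{align*}
\E[s^{a\top}\wt A_{\gamma^a}s^a|\mathcal D]&=\Phi_2(\gamma^a)+O(\zeta_a\|s^a\|^2),\\
\E[\langle\lambda,u^a\rangle|\mathcal D]&=\langle\lambda,z^a\rangle+O(\zeta_a\|\gamma^a\circ\lambda\|\|s^a\|).
\end{align*}
The two remainders have expectation $O(\sqrt p)$, and $\E_{q_\mu}\langle\lambda,z\rangle=O(1)$.

To handle the last two terms of \eqref{eq:plug}, we check that the $u^a$ are spread. We have $\E\|u^a\|^4\leq Cp^2$. For $a\ne a'$, Lemma~\ref{lem:moments}(ii) and (iii) give
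\[
\E[\langle u^a,u^{a'}\rangle^2|\mathcal D]\leq C\langle z^a,z^{a'}\rangle^2+C(\zeta_a+\zeta_{a'})^2\|s^a\|^2\|s^{a'}\|^2.
\]
The second term has expectation at most $Cp\leq Cp^2/k$. The coordinates of $z$ are independent under $q_\mu$, so \eqref{eq:f} and Lemma~\ref{lem:local} give
\[
\E\langle z^a,z^{a'}\rangle^2=\E\|\E_{q_\mu}zz^\top\|_F^2\leq2\,\E\sum_j(\mathbb V_\nu\wh\beta_j)^2+C\leq Cp^2/k.
\]
Hence the $u^a$ are spread, and \eqref{eq:decouple} controls the last term of \eqref{eq:plug}. Their average $\bar u$ satisfies $\bar u\bar u^\top\preceq U$, so
\[
\E\big[\iota\,|\langle X^\top(y-Xb),\bar u\rangle|\big]\leq C\sqrt p\;\E\|U\|_F^{1/2}\leq Cpk^{-1/4}\leq C\eps^{1/4}p.
\]
Multiplying \eqref{eq:plug} by $\iota$, averaging over $a$ and taking expectations now gives
\[
\E[\iota\,\E_{q_\mu}R]\leq\E[\iota\,\E_{q_\mu}\Phi]+C\eps^{1/4}p.
\]
Together with \eqref{eq:lower} and $\E_\nu\Phi=\E_{q_\mu}\Phi$, this proves \eqref{eq:target}.
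\end{proof}

\end{document}
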